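# Optimal Design Menus for Regularized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer who tunes $d$ parameters of a Markov decision process (MDP) faces a nonconvex landscape, which grows more rugged with the inverse temperature $\epsilon$ of the agent. We measure this ruggedness by the size of the smallest *menu* of designs that contains a $\delta$-optimal design for every reward the designer might have. The known smoothness constant gives menus of size $O((\epsilon^2/\delta)^{d/2})$. We prove that the worst-case size is $\Theta((\epsilon\Gamma/\delta)^{d/2})$, with no dependence on the number of states. The factor $\Gamma$ is $1$ if the designer is less patient than the agent, a logarithm if the two are equally patient, and an explicit power if the designer is more patient. The upper bound comes with an algorithm that solves the design problem globally without any convexity assumption. Under the Strong Exponential Time Hypothesis, the factor $\epsilon^{d/2}$ in its running time is optimal. Without regularization, choosing even a single tax rate is NP-hard.

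## 1. Introduction

An agent that solves a Markov decision process (MDP) pursues its own reward and may harm others in doing so. Chen et al. (2022) proposed to regulate such an agent through a parameter $\theta$ that shapes its rewards and transitions. They make the agent's response differentiable by adding an entropy term of weight $1/\epsilon$, and they call the resulting bilevel program regularized Markov design (RMD). Their convergence theorem assumes that the designer's loss is convex in $\theta$. Their experiments suggest that local optima appear as $\epsilon$ grows, but they do not quantify this effect.

Consider a regulator who sets a pollution tax. It may wish to prepare a short list of tax rates before the weights on output, employment and emissions have been agreed. A change of order $1/\epsilon$ in the rate can reverse a firm's decision, and a large MDP contains many decisions. It therefore seems that the list needs about $\epsilon$ rates. This raises our question: *how many designs must be kept so that one of them is nearly optimal, whatever the designer's reward turns out to be?*

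At fixed accuracy the answer for one tax is of order $\sqrt\epsilon$. Each oscillation of the agent's behavior adds curvature to its value function. This function is nearly convex and has bounded slope, so its total curvature is limited. The limit is weaker for decisions in the distant future, which the agent discounts. For this reason the full answer depends on which party is more patient.

We determine the worst-case menu size up to a constant factor, jointly in $\epsilon$ and the accuracy, for every dimension and every pair of discount factors (Theorem 3.3). The upper bound rests on a Hessian inequality between the designer's objective and the agent's value (Theorem 4.1), and it yields a global algorithm (Theorem 5.1). We also show that the exponent $d/2$ remains a computational barrier when the designer's reward is known in advance (Theorem 5.3).

### 1.1. Related work

Chen et al. (2022, Eq. (84)) bound the smoothness constant of the RMD objective by $O(\epsilon^2)$. A single logistic switch attains this order, and a uniform grid based on it has $O((\epsilon^2/\delta)^{d/2})$ points. Later work on bilevel reinforcement learning concentrates on finding stationary points (Shen et al., 2024; Thoma et al., 2024; Yang et al., 2024; Zeng et al., 2026). We know of no earlier improvement on the grid bound for general smooth RMD. Small portfolios of policies have been studied for uncertain MDPs (Lutz et al., 2026). There the policies are chosen directly, whereas ours must be induced through $\theta$.

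Reward shaping with a separate bonus for each state-action pair is NP-hard (Ben-Porat et al., 2024). Closest to Theorem 5.3, Sugishita & Carvalho (2025) prove NP-hardness of bilevel linear and pricing problems with one leader variable. We use their idea of reading a truth assignment from the digits of that variable. Klimm et al. (2026) prove hardness of one-parameter contracts over polymatroids. In our reduction the follower is a two-action MDP with any fixed discount factor, and the incentive margins are large enough to give a tight exponent.

Several of our tools are borrowed. Theorem 4.1 is a relative smoothness statement in the sense of Bauschke et al. (2017) and Lu et al. (2018). For one decision with affine rewards, it is essentially the generalized self-concordance of log-sum-exp (cf. Bach, 2010). Placing a grid on a combination of position and gradient goes back to Dudley (1974). Our lower bounds use potential-based rewards (Ng et al., 1999), Riesz products (Zygmund, 1959), and the relation between sawtooth functions and the parabola (Yarotsky, 2017).

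### 1.2. Notation

We write $|\cdot|$ for the Euclidean norm and $x_+=\max\{x,0\}$. The letters $c,C,K$ denote positive constants that depend only on the quantities $d,\gamma,\gamma_u,B$ defined below. The values of $c$ and $C$ may change between occurrences. A scalar function applied to a vector acts coordinatewise.

## 2. Background

### 2.1. Markov Decision Process

A *model* consists of a finite state space $\mathcal S$, finite action sets $\mathcal A(s)$ of size at most $|\mathcal A|$, an initial distribution $\mathcal D_0$, a reward $r(s,a;\theta)$ and a kernel $P(\cdot\mid s,a;\theta)$. The design $\theta$ ranges over $\mathcal X=[0,1]^d$. The agent has discount factor $\gamma\in(0,1)$. We write $P^\pi$ for the state transition matrix of a policy $\pi$.

### 2.2. Regularized Markov Decision Process

For each $\theta$, the agent's values and policy are the unique solution of

$$Q=r+\gamma PV,\qquad V(s)=\epsilon^{-1}\ln\sum_a e^{\epsilon Q(s,a)},\qquad \pi(a\mid s)=e^{\epsilon(Q(s,a)-V(s))}.\tag{1}$$

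The agent's expected value is $J(\theta)=\mathbb E_{s\sim\mathcal D_0}V(s;\theta)$.

## 3. Problem Formulation

Following Chen et al. (2022, §4.2), the designer has its own reward $r_u$ and discount factor $\gamma_u\in(0,1)$. It solves

$$\text{RMD}:\quad\max_{\theta\in\mathcal X}\ f(\theta)=\mathbb E\sum_{t\ge0}\gamma_u^t\,r_u(s_t,a_t;\theta),\tag{2}$$

where $s_0\sim\mathcal D_0$ and the trajectory follows $P(\theta)$ and the policy in (1).

**Assumption 3.1 (Smoothness).** The functions $r,r_u,P$ are $C^2$ in $\theta$ on a neighborhood of $\mathcal X$. For a fixed $B\ge1$, every unit vector $v$ and $j\in\{0,1,2\}$, the quantities $|\partial_v^jr|$, $|\partial_v^jr_u|$ and $\|\partial_v^jP(\cdot\mid s,a)\|_1$ are at most $B$ on $\mathcal X$. Moreover, $\epsilon\ge\max\{2,\ln|\mathcal A|\}$.

**Definition 3.2 (Menu).** A finite set $\mathcal M\subset\mathcal X$ is a *$\delta$-menu* for a model if $\max_{\mathcal M}f\ge\max_{\mathcal X}f-\delta$ for every $r_u$ satisfying Assumption 3.1. Let $N(\epsilon,\delta)$ be the least number such that every model satisfying Assumption 3.1 has a $\delta$-menu of at most that size.

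Put $\kappa=\ln\gamma/\ln\gamma_u$, the ratio of the designer's horizon to the agent's, and define

$$\Gamma=\begin{cases}1,&\gamma_u<\gamma,\\ \ln\min\{\epsilon,1/\delta\},&\gamma_u=\gamma,\\ \min\{\epsilon^{1/\kappa},1/\delta\}^{\kappa-1},&\gamma_u>\gamma.\end{cases}$$

**Theorem 3.3 (Optimal menu size).** For all $\epsilon\ge K$ and $0<\delta\le1/K$,

$$c\,(\epsilon\Gamma/\delta)^{d/2}\le N(\epsilon,\delta)\le C\,(\epsilon\Gamma/\delta)^{d/2}.$$

*Proof.* Combine Theorems 5.1 and 5.2. □

Thus $\epsilon\Gamma$ replaces the smoothness constant $\epsilon^2$ in global search. For example, if the designer looks twice as far ahead as the agent and $\delta\le\epsilon^{-1/2}$, then $\epsilon\Gamma=\epsilon^{3/2}$. At equal discount factors, the setting of the experiments of Chen et al., the logarithm cannot be removed.

## 4. Algorithm

### 4.1. The Agent's Value As a Reference Function

Let $f_T$ be the sum in (2) restricted to $t<T$, and put

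$$\mu_t=\min\{\gamma^{-t},\epsilon\},\qquad\Lambda_T=\sum_{t<T}\gamma_u^t\mu_t.$$

**Theorem 4.1 (Relative smoothness).** Under Assumption 3.1 there are constants $\lambda,C_0\ge1$, depending only on $\gamma,\gamma_u,B$, such that $h(\theta)=J(\theta)+\frac\lambda2|\theta|^2$ satisfies the following on $\mathcal X$ for every $T\ge1$:

$$\nabla^2h\succeq I,\qquad|\nabla h|\le C_0\sqrt d,\qquad\pm\nabla^2f_T\preceq C_0\,\epsilon\Lambda_T\,\nabla^2h.$$

*Proof.* See §A.1. □

The designer's objective can bend sharply only where the agent's value does. Since $h$ does not involve $r_u$, this suggests a grid that is uniform in $\nabla h(\theta)$. For a tax that only subtracts $\theta$ times emissions from the reward, $\nabla h$ is $\lambda\theta$ minus discounted emissions. The grid is then fine where emissions react strongly and coarse elsewhere.

### 4.2. Building the Menu

**Algorithm 1** Global search for the RMD

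1. Take the least $T\ge1$ with $B\gamma_u^T/(1-\gamma_u)\le\delta/8$. Set $L=C_0\epsilon\Lambda_T$ and $\rho=\sqrt{\delta/(16L)}$.
2. For each face $\Phi$ of $\mathcal X$, including $\mathcal X$ and its vertices, consider the linear space parallel to $\Phi$. Take a grid $\mathcal Z_\Phi$ that is a $\rho$-net of the ball of radius $C_0\sqrt d$ in this space.
3. For each $z\in\mathcal Z_\Phi$, minimize the convex function $h(\theta)-\langle z,\theta\rangle$ over $\Phi$ to accuracy $\rho^2$. Add the resulting point to $\mathcal M$.
4. Evaluate $f$ on $\mathcal M$ to accuracy $\delta/4$ and return the best point.

Only the last step uses the designer's reward.

## 5. Complexity Analysis

### 5.1. Upper Bound

**Theorem 5.1 (Guarantee for Algorithm 1).** Suppose that Assumption 3.1 holds, $\epsilon\ge K$ and $\delta\le1/K$. Then $\mathcal M$ is a $\delta/2$-menu of size at most $C(\epsilon\Gamma/\delta)^{d/2}$, and the output is globally $\delta$-optimal. The algorithm needs at most $C(\epsilon\Gamma/\delta)^{d/2}\ln(\epsilon/\delta)$ evaluations of $(J,\nabla J,f)$.

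*Proof.* See §A.2. □

### 5.2. Lower Bound on Menus

**Theorem 5.2.** For $\epsilon\ge K$ and $\delta\le1/K$, some model satisfying Assumption 3.1 has no $\delta$-menu of size below $c(\epsilon\Gamma/\delta)^{d/2}$. Its transitions, and the designer rewards used in the proof, do not depend on $\theta$. If $\gamma_u\ne\gamma$, the agent's reward is affine in $\theta$.

*Proof.* See §A.3 for $\gamma_u\ne\gamma$ and §A.4 for $\gamma_u=\gamma$. □

### 5.3. Lower Bound on Running Time

An algorithm that knows $r_u$ need not build a menu, so running time requires a separate argument. Call an instance *explicit* if it is given by rational tables of total bit length $m$ and has the following form: there are two actions, $r$ is affine in $\theta$, neither $P$ nor $r_u$ depends on $\theta$, and $B=2$.

The inner loop of Chen et al. (2022, Lemma 5.1) approximates $J$ and $\nabla J$ at a geometric rate. The ellipsoid method, which we use in Step 3, tolerates polynomially small errors (Grötschel et al., 1988). Since $\Gamma\le\mathrm{poly}(1/\delta)$, Algorithm 1 solves explicit instances in time $\epsilon^{d/2}\,\mathrm{poly}(m,1/\delta,\ln\epsilon)$.

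The Strong Exponential Time Hypothesis (SETH) states that for every $a<1$ there is a $w$ such that $w$-SAT on $n$ variables cannot be decided in time $O(2^{an})$ (Impagliazzo & Paturi, 2001).

**Theorem 5.3 (Hardness).** Fix $d\ge1$ and rational $\gamma,\gamma_u\in(0,1)$.

1. Under SETH, there is no $\varsigma>0$ for which $\max f$ can be approximated within $\delta$ on explicit instances in time $\epsilon^{d/2-\varsigma}\,\mathrm{poly}(m,1/\delta)$.
2. For an unregularized agent and $d=1$, approximating the optimal value of an explicit instance within $1/\mathrm{poly}(m)$ is NP-hard under every tie-breaking rule.

*Proof.* See §A.5. □

## 6. Extensions

### 6.1. General Design Objectives

Chen et al. also allow objectives $F(\theta,\pi)$ that are not total rewards. For these, the method costs an additional factor that depends on the number of states.

**Proposition 6.1.** Let the model satisfy Assumption 3.1 and let $\delta\le1$. Consider all $C^2$ objectives $F$ whose first two derivatives are bounded by $B$ with respect to the norm $|\theta|+\max_s\|\pi(\cdot\mid s)\|_1$. One set of at most $C(|\mathcal S|\epsilon/\delta)^{d/2}$ designs contains a $\delta$-optimal design for each of them.

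*Proof.* See §A.6. □

### 6.2. Scope

The results concern a fixed number of parameters and fixed discount factors, and we have not optimized the constants in either. The sharp dependence on $\delta$ is proved for menus. For running time, only the exponent of $\epsilon$ is shown to be optimal.

## A. Proofs of Main Results

### A.1. Proof of Theorem 4.1

In this proof $C$ does not depend on $d$. Since $I-\gamma P^\pi$ is invertible, the implicit function theorem shows that the solution of (1) is $C^2$ in $\theta$. Fix $\theta$ and a unit direction, and let primes denote derivatives in that direction.

**The agent's value.** We have $|V|\le(B+1)/(1-\gamma)$. Differentiating (1) gives

$$V'=\mathbb E_\pi Q',\qquad Q'=r'+\gamma P'V+\gamma PV',$$

so $|V'|,|Q'|\le C$. Let $\sigma(s)^2$ be the variance of $Q'(s,a)$ under $\pi(\cdot\mid s)$. Differentiating again gives

$$V''=\mathbb E_\pi Q''+\epsilon\sigma^2,\qquad Q''=(r''+\gamma P''V+2\gamma P'V')+\gamma PV''.$$

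The term in parentheses is bounded by $C$. Define $W$ by

$$W=\epsilon\sigma^2+\gamma P^\pi W.\tag{3}$$

Then $0\le W\le C\epsilon$ and $|V''-W|\le C$. For a sufficiently large constant $\lambda$, it follows that

$$h''\ge\omega:=1+\mathbb EW(s_0).$$

Together with $|V'|\le C$, this proves the first two assertions.

Equation (3) gives $\gamma^t\,\mathbb EW(s_t)\le\mathbb EW(s_0)$. Put $Y=\sqrt{\epsilon(1+W)}$, so that $\sqrt\epsilon\le Y\le C\epsilon$. The two upper bounds on $\mathbb EW(s_t)$ yield

$$\mathbb E\,Y(s_t)^2\le C\epsilon\omega\mu_t.\tag{4}$$

**The policy.** From (1),

$$\pi'=\epsilon\pi(Q'-V'),\qquad\pi''=\pi\big[\epsilon^2(Q'-V')^2+\epsilon(Q''-V'')\big].$$

Since $\mathbb E_\pi|Q''|\le\gamma P^\pi W+C$, equation (3) implies

$$\sum_a|\pi'|\le\epsilon\sigma\le Y,\qquad\sum_a|\pi''|\le\epsilon(2W+C)\le CY^2.\tag{5}$$

**The designer's value.** Set $U_T=0$, and for $t<T$ set $G_t=r_u+\gamma_uPU_{t+1}$ and $U_t=\mathbb E_\pi G_t$. These functions are bounded by $C$, and $f_T=\mathbb EU_0(s_0)$. By (5),

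$$|G_t'|\le C+\gamma_uP|U_{t+1}'|,\qquad|U_t'|\le CY+\gamma_uP^\pi|U_{t+1}'|.$$

In particular, $|U_t'|\le C\epsilon$ at every state. Let $\|\cdot\|$ denote the $L^2$ norm under the law of the trajectory. Iterating these inequalities and applying Jensen's and Minkowski's inequalities gives

$$\|G_t'(s_t,a_t)\|\le C\sum_{k=t}^{T-1}\gamma_u^{k-t}\|Y(s_k)\|.\tag{6}$$

Next,

$$U_t''=\sum_a\pi''G_t+2\sum_a\pi'G_t'+\mathbb E_\pi\big[r_u''+\gamma_uP''U_{t+1}+2\gamma_uP'U_{t+1}'\big]+\gamma_uP^\pi U_{t+1}''.$$

The first and third terms are at most $CY^2$ in absolute value. By Cauchy–Schwarz, the second is at most $2Y(\mathbb E_\pi G_t'^2)^{1/2}$. Unrolling the recursion and using Cauchy–Schwarz again, together with (4) and (6), we obtain

$$|f_T''|\le C\epsilon\omega\sum_{k<T}\gamma_u^k\sqrt{\mu_k}\sum_{t\le k}\sqrt{\mu_t}.$$

Let $t_*$ be the least integer with $\gamma^{-t_*}\ge\epsilon$. The inner sum is at most $(C+(k-t_*)_+)\sqrt{\mu_k}$. The double sum is therefore at most

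$$C\Lambda_T+\epsilon\sum_{t_*<k<T}(k-t_*)\gamma_u^k.$$

If the last sum is nonempty, its contribution is at most $C\epsilon\gamma_u^{t_*}$, and $\epsilon\gamma_u^{t_*}$ is one of the terms of $\Lambda_T$. Hence $|f_T''|\le C\epsilon\Lambda_Th''$. □

### A.2. Proof of Theorem 5.1

**Accuracy.** Let $\theta^*$ maximize $f_T$, and let $\Phi$ be the face whose relative interior contains $\theta^*$. Then $\nabla f_T(\theta^*)$ is orthogonal to $\Phi$. Choose $z\in\mathcal Z_\Phi$ within $\rho$ of the projection of $\nabla h(\theta^*)$ on the space parallel to $\Phi$. Let $\theta$ be the corresponding point of $\mathcal M$, and put

$$D=h(\theta)-h(\theta^*)-\langle\nabla h(\theta^*),\theta-\theta^*\rangle\ \ge\ \tfrac12|\theta-\theta^*|^2.$$

Step 3 guarantees $h(\theta)-h(\theta^*)\le\langle z,\theta-\theta^*\rangle+\rho^2$. Thus

$$D\le\rho|\theta-\theta^*|+\rho^2\le D/2+2\rho^2,$$

and so $D\le4\rho^2$. By Theorem 4.1 the function $f_T+Lh$ is convex, which gives

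$$f_T(\theta)\ge f_T(\theta^*)-LD\ge f_T(\theta^*)-\delta/4.$$

As $|f-f_T|\le\delta/8$, the set $\mathcal M$ is a $\delta/2$-menu. Step 4 loses at most another $\delta/2$.

**Size.** We have $|\mathcal M|\le C\rho^{-d}\le C(\epsilon\Lambda_T/\delta)^{d/2}$, so it remains to show $\Lambda_T\le C\Gamma$. Note that $\gamma_u^{-T}\le C/\delta$ and $\gamma_u^{-t_*}\le C\epsilon^{1/\kappa}$. The terms of $\Lambda_T$ decay geometrically after $t_*$. Therefore

$$\Lambda_T\le C\sum_{t\le\min\{T,t_*\}}\gamma_u^{-t(\kappa-1)}\le C\Gamma$$

in each of the three cases.

**Evaluations.** In fixed dimension, the ellipsoid method minimizes a $C$-Lipschitz convex function on a unit cube to accuracy $\rho^2$ with $O(\ln(1/\rho))$ evaluations of its value and gradient (Grötschel et al., 1988). Here $\ln(1/\rho)\le C\ln(\epsilon/\delta)$. □

### A.3. Proof of Theorem 5.2 for Unequal Discount Factors

It suffices to construct rewards whose $C^2$ norms are bounded by some constant. Indeed, dividing $r$ by a constant has the same effect on the policy as dividing $\epsilon$ by it, and rescaling $r_u$ only rescales $\delta$. Both changes alter $\epsilon\Gamma/\delta$ by at most a constant factor. Throughout, the absorbing state has one action and zero reward.

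Fix an integer $T\ge0$ with

$$\epsilon\gamma^T\ge K,\qquad\gamma_u^T\ge K\delta.\tag{7}$$

**Routing stage.** For $t\le T$, let $\ell_t$ be the power of two in $[\gamma^t,2\gamma^t)$. Let $\ell_{T+1}=\ell$ be the power of two with

$$b:=\epsilon\gamma^{-T}\ell^2\in[4,16).$$

If $K\ge16$, then $\ell\le\ell_T$. The states at time $t\le T+1$ are the dyadic cubes $I\subset\mathcal X$ of side $\ell_t$, with centers $c_I$. The process starts at $\mathcal X$. At time $t\le T$, the agent moves to a subcube $I'$ of its choice at the next level and receives

$$\gamma^{-t}\big(|\theta-c_I|^2-|\theta-c_{I'}|^2\big).$$

This reward is affine in $\theta$. Its coefficients are bounded because $|c_I-c_{I'}|\le\sqrt d\,\gamma^t$. There are at most $C\epsilon^d$ actions, so $\epsilon\ge\ln|\mathcal A|$ for large $K$. We call the cubes of level $T+1$ *leaves*.

**Test stage.** At a leaf $I$, write $\xi=\xi_I=(\theta-c_I)/\ell$. At times $T+1$ and $T+2$ the agent chooses $a,a'\in\{\pm1\}^d$ and receives $\langle a,\xi\rangle/\epsilon$ and $\langle a',\xi\rangle/\epsilon$, respectively. These rewards have bounded coefficients because $\epsilon\ell\ge1$. The state at time $T+2$ records $(I,a)$, and afterwards the process is absorbed.

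Given $I$, the actions $a$ and $a'$ are independent with mean $\tanh\xi$, and

$$\epsilon V(I)=(1+\gamma)\sum_i\ln(2\cosh\xi_i).\tag{8}$$

Since $0\le\ln\cosh x\le x^2/2$, Lemma B.1 applies. It provides a set $\mathcal G$ of volume at least $1/2$ such that, under any design $y\in\mathcal G$, the agent reaches the leaf containing $y$ with probability at least a constant $c_1>0$.

**The designer's rewards.** Fix $y\in\mathcal G$ with leaf $I$, and put $\eta=(y-c_I)/\ell\in[-\frac12,\frac12]^d$. Set $\alpha=2\delta/(c_1\gamma_u^{T+2})$. By (7), we have $\alpha\le1/16$ for large $K$. Give the designer the reward

$$\alpha-\langle a-\tanh\eta,\ a'-\tanh\eta\rangle$$

at the second test of leaf $I$, and zero elsewhere. If $p_I(\theta)$ is the probability of reaching $I$, then

$$f(\theta)=\gamma_u^{T+2}\,p_I(\theta)\big(\alpha-|\tanh\xi-\tanh\eta|^2\big).$$

As $f(y)\ge2\delta$, every $\delta$-menu contains a point $\theta$ with $f(\theta)>0$. We have $\tanh1-\tanh\frac12>\frac14$, and $\tanh'\ge\frac13$ on $[-1,1]$. This point therefore satisfies

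$$\xi\in[-1,1]^d,\qquad|\xi-\eta|\le3\sqrt\alpha.\tag{9}$$

Hence the balls of radius $3\ell\sqrt\alpha$ around the menu cover $\mathcal G$. Comparing volumes gives

$$|\mathcal M|\ge c(\ell^2\alpha)^{-d/2}\ge c\big(\epsilon(\gamma_u/\gamma)^T/\delta\big)^{d/2}.$$

For $\gamma_u<\gamma$, take $T=0$. For $\gamma_u>\gamma$, take the largest $T$ allowed by (7). Then $\gamma_u^{-T}\ge c\min\{\epsilon^{1/\kappa},1/\delta\}$, and so $(\gamma_u/\gamma)^T=\gamma_u^{-T(\kappa-1)}\ge c\Gamma$. □

### A.4. Proof of Theorem 5.2 for Equal Discount Factors

Use the preceding model with $T=0$, so that $2\epsilon^{-1/2}\le\ell<4\epsilon^{-1/2}$. We insert $n$ further rounds after the test stage. Each round will add curvature of order $\epsilon$ to $f$ at $y$.

Let $n$ be the largest integer with

$$Z:=(8/\gamma)^n\le\min\{\epsilon,1/\delta\}^{1/10}.$$

Then $n\ge c\Gamma$. Put $\nu=K_1Z^2$ and $\nu_t=4^t\nu$ for $0\le t<n$. The large constant $K_1$ is chosen before $K$.

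**A law on paths.** We first treat one coordinate, so $\xi$ is a real number and primes denote derivatives in $\xi$. The action in round $t$ is $x_t=(x_t^1,x_t^2,x_t^3)\in\{\pm1\}^3$, where superscripts are indices. Define the Riesz products

$$R_t=\prod_{k<t}\Big(1+\tfrac12x_k^1\cos\nu_k\xi+\tfrac12x_k^2\sin\nu_k\xi\Big)\ge0.$$

The trigonometric polynomial $R_{t+1}-R_t$ has frequencies of modulus in $[\nu_t/2,2\nu_t]$. Its Fourier coefficients have total modulus at most $2^t$. Let $\Delta_t$ be the trigonometric polynomial with $\Delta_t''=R_{t+1}-R_t$ and constant term $x_t^3/(2\nu_t^2)$. It depends only on $x_0,\dots,x_t$, it is odd in $x_t$, and

$$|\Delta_t^{(j)}|\le C2^t\nu_t^{j-2},\qquad0\le j\le3.$$

Let $\chi=\operatorname{sech}^2\xi$, which satisfies $|\chi^{(j)}|\le C\chi$ for $j\le3$. Put

$$S_t=\frac\chi2\sum_{k<t}\gamma^{-k}\Delta_k,\qquad\text{so that}\quad|S_t^{(j)}|\le C\chi Z\nu^{j-2}\quad(0\le j\le3).\tag{10}$$

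For large $K_1$ we have $|S_t|\le1/2$ and $|S_t'|\le1$. Because $\Delta_t$ is odd in $x_t$, the weights $8^{-n}(1+S_n)$ form a probability law on paths. Its conditional probabilities are

$$\pi_t(x_t\mid x_0,\dots,x_{t-1})=\frac{1+S_{t+1}}{8(1+S_t)}.$$

Under the uniform law, $x_t\Delta_k$ has mean zero for $k\ne t$. Also $R_t$ has mean one, so the uniform average of $\Delta_t$ over $x_0,\dots,x_{t-1}$ equals $(x_t^3-x_t^1\cos\nu_t\xi-x_t^2\sin\nu_t\xi)/(2\nu_t^2)$. Under our law, therefore,

$$\mathbb Ex_t=\frac{\chi\gamma^{-t}}{4\nu_t^2}\,(-\cos\nu_t\xi,\ -\sin\nu_t\xi,\ 1).\tag{11}$$

**Making the agent follow this law.** Define

$$\Psi_t=\gamma^{-t}\Big[\ln\cosh\xi+\sum_{k<t}\gamma^k\ln\frac{1+S_{k+1}}{1+S_k}\Big].$$

Then $\gamma\Psi_{t+1}=\Psi_t+\ln(8\pi_t)$. Let the states record the leaf and the path, and give the agent zero reward in these rounds. Suppose that the state at the end of each path has value $\Psi_n/\epsilon$. Backward induction in (1) shows that in round $t$ the agent plays $\pi_t$, and that $\epsilon V-\Psi_t$ is a constant depending only on $t$.

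To realize these terminal values, we check that they are convex. By (10),

$$|(\ln(1+S_t))''-S_t''|\le C\chi Z^2\nu^{-2}.$$

Moreover, $\gamma^k(S_{k+1}-S_k)''$ differs from $\frac\chi2(R_{k+1}-R_k)$ by at most $C\chi2^k/\nu_k$. Summing over $k$ and using $R_n\ge0$ gives, for large $K_1$,

$$\gamma^n\Psi_n''\ge\chi+\frac\chi2(R_n-1)-C\chi\big(nZ^2\nu^{-2}+\nu^{-1}\big)\ge0.$$

The bounds (10) also give $|\Psi_n|\le CZ(1+|\xi|)$, $|\Psi_n'|\le CZ$ and $|\Psi_n'''|\le CZ^4$.

Now regard $\varphi=\Psi_n/\epsilon$ as a function of the corresponding coordinate of $\theta$. It is convex. Its slope on $\mathbb R$ and its values on $[0,1]$ are bounded by $CZ\epsilon^{-1/2}\le\gamma/d$. Its third derivative is bounded by $CZ^4\epsilon^{1/2}\le\epsilon$. So Lemma B.2 writes $\varphi$ on $[0,1]$ as $\sum_jm_jH(\cdot-z_j)$ plus a remainder of bounded $C^2$ norm, with $\sum_jm_j\le\gamma/d$.

Run the construction in all $d$ coordinates at once, with product action sets. The function $H(\theta_i-z)$ is the value of a state whose two actions pay $\pm(\theta_i-z)$ and lead to absorption. Give each terminal state one action, which pays the sum of the $d$ remainders. For every coordinate and every $j$, this action moves to the corresponding two-action state with probability $m_j/\gamma$. These probabilities sum to at most one, and the rest goes to the absorbing state.

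The terminal value is now exactly the sum of the $d$ functions $\varphi$. Consequently the agent's paths in the $d$ coordinates are independent, each with the law above. The right side of (8) gains $\gamma^2\sum_i\ln\cosh\xi_i$ and a common constant, so Lemma B.1 still applies. The law of the test actions is unchanged.

**The designer's rewards.** For $y\in\mathcal G$, keep the reward from §A.3. In round $t$ below the leaf $I$, add

$$-\big(x_t^1\cos\nu_t\eta_i+x_t^2\sin\nu_t\eta_i+x_t^3\big)$$

for each coordinate $i$, using that coordinate's action. Round $t$ takes place at time $t+3$. Since $\gamma_u=\gamma$, discounting cancels the factor $\gamma^{-t}$ in (11), and

$$f(\theta)=\gamma^2p_I(\theta)\Big[\alpha-|\tanh\xi-\tanh\eta|^2-\gamma\sum_{i=1}^d\sum_{t<n}\chi(\xi_i)\frac{1-\cos\nu_t(\xi_i-\eta_i)}{4\nu_t^2}\Big].$$

Again $f(y)\ge2\delta$, and $f(\theta)>0$ implies (9). In that case $\chi(\xi_i)\ge1/3$ and

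$$\nu_t|\xi_i-\eta_i|\le CZ^3\sqrt\delta\le C\delta^{1/5}\le1.$$

Since $1-\cos u\ge u^2/3$ for $|u|\le1$, positivity of $f(\theta)$ forces $\gamma n|\xi-\eta|^2<36\alpha$. Hence the balls of radius $C\sqrt{\delta/(\epsilon n)}$ around any $\delta$-menu cover $\mathcal G$. The menu has at least $c(\epsilon n/\delta)^{d/2}$ points. □

### A.5. Proof of Theorem 5.3

Take a formula with $n_0$ variables and $M$ clauses, each containing at most $w$ literals on distinct variables. Put $n=\lceil n_0/d\rceil$ and label the variables by pairs $(j,i)$ with $1\le j\le d$ and $1\le i\le n$. Fix an integer $k\ge1$. States described with one action receive two identical copies of it. For $x\in[0,1]$, define

$$g_i=2^{2-i},\qquad\tau_i=\operatorname{dist}(x,g_i\mathbb Z),\qquad e_i=x^2-\tau_i^2,\qquad p_i=e_i+g_i\tau_i.$$

**Digits.** The function $\tau_i-g_i/4$ vanishes exactly at the odd multiples of $2^{-i}$, and it changes sign there. Call the indicator of $\tau_i>g_i/4$ the *$i$th bit* of $x$. It takes opposite constant values on the two open halves of each dyadic interval of length $2^{1-i}$. Hence every string of $n$ bits occurs at the midpoint of some dyadic interval of length $2^{-n}$. At such a midpoint,

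$$g_i\,|\tau_i-g_i/4|\ge2\cdot4^{-n}\qquad(i\le n).\tag{12}$$

**Lotteries.** Put $D_i=\lceil(i-1)/k\rceil$. For each coordinate $x=\theta_j$ and each $i\le n$, we build distributions $\mathsf E_i,\mathsf P_i$ over states whose mean *unregularized* values are $\gamma^{D_i}e_i$ and $\gamma^{D_i}p_i$.

For $i=1$, use states that pay $e_1=0$ and $p_1=2x$ and then lead to absorption. For $i'>1$, let $i=\max\{1,i'-k\}$, so that $D_{i'}=D_i+1$. Consider a state that offers $\mathsf E_i$ with reward zero and $\mathsf P_i$ with reward $-\gamma^{D_{i'}}g_iz$. Its value is

$$\gamma^{D_{i'}}\max\{e_i,\ p_i-g_iz\}.$$

By Lemma B.3, mixtures of $O(2^k)$ such states, with $0\le z\le g_i/2$, give $\mathsf E_{i'}$ and $\mathsf P_{i'}$.

**Checking a clause.** The process starts at the first literal of a uniformly random clause. A checking state records the clause, the current position, and a flag indicating whether an earlier literal was satisfied. At variable $(j,i)$, the action $a\in\{0,1\}$ declares that variable's value. Action $1$ pays $-\gamma^{D_i+1}g_i^2/8$ and action $0$ pays zero.

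With probability $1/2$, the next state is drawn from the lottery of coordinate $j$, namely $\mathsf P_i$ if $a=1$ and $\mathsf E_i$ if $a=0$. Otherwise the process advances to the next position with the updated flag, or to absorption after the last position. The designer receives $-1$ at the last position if the declarations violate the clause, and zero elsewhere. For fixed $k$, this explicit instance can be built in polynomial time.

The flag does not affect the agent's values, with or without regularization. The regularized probability of declaring $1$ therefore depends only on the variable and on $\theta$. Let $\mathbb P_\theta$ be the resulting product law on assignments. Then

$$f(\theta)=-\frac1M\sum_{\text{clauses }\mathcal C}(\gamma_u/2)^{|\mathcal C|-1}\,\mathbb P_\theta(\mathcal C\text{ is violated}).\tag{13}$$

The unregularized advantage of action $1$ over action $0$ is

$$\tfrac12\gamma^{D_i+1}g_i\big(\tau_i(\theta_j)-g_i/4\big).\tag{14}$$

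**Part 1.** Put $\beta=(\gamma_u/2)^w/M$. If the formula is unsatisfiable, (13) gives $f\le-\beta$ everywhere.

Otherwise, choose each $\theta_j$ to be a midpoint whose bits agree with a satisfying assignment. By (12) and (14), every correct declaration has advantage at least $\gamma^{n/k+2}4^{-n}$. Regularization increases each $Q$-value by a number in $[0,\ln2/(\epsilon(1-\gamma))]$. A declaration is thus wrong with probability at most

$$\exp\big((1-\gamma)^{-1}-\epsilon\gamma^{n/k+2}4^{-n}\big).$$

This is at most $\beta/(4w)$ for an integer $\epsilon=O(4^n\gamma^{-n/k}\ln(4w/\beta))$, and then $\max f\ge-\beta/4$. Accuracy $\delta=\beta/4$ distinguishes the two cases.

We may assume $\varsigma<d/2$. For every fixed $w$, the supposed algorithm decides $w$-SAT in time $2^{an_0}\mathrm{poly}(n_0,M)$, where

$$a=\Big(1-\frac{2\varsigma}d\Big)\Big(1+\frac{\log_2(1/\gamma)}{2k}\Big).$$

For large $k$ we have $a<1$, and $a$ does not depend on $w$. This contradicts SETH.

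**Part 2.** Take $d=k=1$, and apply the construction to the conjunction of two copies of a 3-SAT formula on disjoint variables. If the formula is satisfiable, a suitable midpoint gives the designer zero under every optimal policy.

Suppose it is unsatisfiable. Any $\theta$ is an odd multiple of $2^{-i}$ for at most one $i$, so (14) vanishes for at most one variable. In a copy that does not contain this variable, every optimal policy declares one fixed assignment, which violates some clause. The designer's value is then at most $-\beta$, however ties are broken. □

### A.6. Proof of Proposition 6.1

Take $\mathcal D_0$ uniform in the definition of $h$, and put $f(\theta)=F(\theta,\pi(\theta))$. The chain rule and (5) give

$$|f''|\le C\max_sY(s)^2\le C\epsilon|\mathcal S|\,\omega\le C\epsilon|\mathcal S|\,h''.$$

Apply the argument of §A.2 with $f$ in place of $f_T$ and with $L=C\epsilon|\mathcal S|$. □

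## B. Technical Results

**Lemma B.1 (Routing).** Consider the routing stage of §A.3 with $\epsilon\gamma^T\ge K$. Suppose that there is a number $v_0$ with

$$0\le\epsilon V(I)-v_0\le2|\xi_I|^2$$

for all leaves $I$ and all $\theta\in\mathcal X$. Then there are a constant $c_1>0$ and a set $\mathcal G\subset\mathcal X$ of volume at least $1/2$ such that, for $\theta\in\mathcal G$, the agent reaches the leaf containing $\theta$ with probability at least $c_1$.

*Proof.* A common shift of the leaf values does not change the routing policy, so take $v_0=0$. For a cube of level $t$, put $u_t(I)=\epsilon V(I)-\epsilon\gamma^{-t}|\theta-c_I|^2$. Equation (1) becomes

$$u_t(I)=\ln\sum_{I'}e^{\gamma u_{t+1}(I')},\qquad\pi(I'\mid I)=e^{\gamma u_{t+1}(I')-u_t(I)}.$$

At the leaves, $-b|\xi_I|^2\le\gamma u_{T+1}(I)\le-\frac b2|\xi_I|^2$. With $C_1=d\ln(3/\gamma)/(1-\gamma)$, we claim that for $t\le T$,

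$$u_t(I)\ge-4d\quad\text{if }\theta\in I,\qquad u_t(I)\le C_1-\tfrac14\epsilon\gamma^{-t}\operatorname{dist}(\theta,I)^2\quad\text{for all }I.\tag{15}$$

For the first bound, keep only the child containing $\theta$ at each level, and use $b|\xi|^2\le4d$ at the leaf.

For the second bound at $t=T$, note that each child $I'$ of $I$ satisfies

$$\tfrac b2|\xi_{I'}|^2\ge\tfrac b4\operatorname{dist}(\theta,I)^2/\ell^2+|\xi_{I'}|^2.$$

The sum of $e^{-|\xi|^2}$ over any translate of $\mathbb Z^d$ is at most $3^d$, which proves this case. For $t<T$, a cube has at most $(2/\gamma)^d$ children, and the bound follows by backward induction.

Put $\zeta=(1-\gamma^{1/4})/(4d)$. Let $\mathcal G$ consist of the points that are interior to a leaf and, for each $1\le t\le T$, lie at distance at least $\zeta\gamma^{(T-t)/4}\ell_t$ from the boundary of their level-$t$ cube. The excluded volume is at most $\sum_t2d\zeta\gamma^{(T-t)/4}\le1/2$.

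Let $\theta\in\mathcal G$ and $1\le t\le T$, and suppose that the agent has reached the correct cube of level $t-1$. By (15) and $\ell_t\ge\gamma^t$, it chooses a wrong child with probability at most

$$C\exp\big(-c\,\epsilon\gamma^t\gamma^{(T-t)/2}\big)\le C\exp\big(-cK\gamma^{-(T-t)/2}\big).$$

For large $K$, these probabilities sum to at most $1/2$. The last choice is correct with probability at least $e^{-4d-C_1}$. Take $c_1=\frac12e^{-4d-C_1}$. □

**Lemma B.2 (Realizing a convex value).** Let $\epsilon\ge2$ and $H(x)=\epsilon^{-1}\ln(2\cosh\epsilon x)$. Let $\varphi:\mathbb R\to\mathbb R$ be convex and $C^3$. Suppose that $|\varphi'|\le\bar m\le1$ and $|\varphi'''|\le\epsilon$ on $\mathbb R$, and that $|\varphi|\le1$ on $[0,1]$. Then there are finitely many points $z_j\in[-1,2]$ and weights $m_j\ge0$, with $\sum_jm_j\le\bar m$, such that

$$\Big\|\varphi-\sum_jm_jH(\cdot-z_j)\Big\|_{C^2([0,1])}$$

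is at most an absolute constant.

*Proof.* The measure $\frac12\varphi''(z)\,dz$ on $[-1,2]$ has mass at most $\bar m$. Let $\tilde\varphi(x)$ be the integral of $H(x-z)$ against it. On $[0,1]$ we have $|\tilde\varphi|\le3$ and $|\tilde\varphi'|\le1$.

The function $H''(x)/2=\frac\epsilon2\operatorname{sech}^2\epsilon x$ is a probability density. Its first absolute moment is at most $1/\epsilon$, and its mass outside $[-1,1]$ is at most $2e^{-2\epsilon}$. Every unit interval contains a point where $\varphi''\le2$, so $\varphi''\le2+\epsilon$ everywhere. Since $\varphi''$ is $\epsilon$-Lipschitz,

$$|\tilde\varphi''-\varphi''|\le1+2(2+\epsilon)e^{-2\epsilon}\le2\quad\text{on }[0,1].$$

Finally, partition $[-1,2]$ into short intervals and move the mass of each to one of its points. The resulting finite sums converge to $\tilde\varphi$ in $C^2([0,1])$ as the mesh tends to zero. □

**Lemma B.3 (Refinement).** In the notation of §A.5, let $i'>i$, $g=g_{i'}$ and $q=g_i/(2g)$. Put $\psi_z=\max\{e_i,\ p_i-g_iz\}$. Then

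$$e_{i'}=\frac1q\sum_{l=0}^{q-1}\psi_{(l+1/2)g},\qquad p_{i'}=\frac1{2q}\sum_{l=0}^{q-1}\big(\psi_{lg}+\psi_{(l+1)g}\big).$$

*Proof.* Write $\tau=\tau_i\in[0,qg]$. Then $\psi_z=x^2-\tau^2+2qg(\tau-z)_+$ and $\operatorname{dist}(\tau,g\mathbb Z)=\tau_{i'}$.

If $jg$ is a point of $g\mathbb Z$ nearest to $\tau$, then

$$2g\sum_{l=0}^{q-1}\big(\tau-(l+\tfrac12)g\big)_+=2jg\tau-j^2g^2=\tau^2-\tau_{i'}^2.$$

If instead $j\le q-1$ is chosen with $jg\le\tau\le(j+1)g$, then

$$g\sum_{l=0}^{q-1}\big[(\tau-lg)_++(\tau-(l+1)g)_+\big]=(2j+1)g\tau-j(j+1)g^2=\tau^2+\tau_{i'}(g-\tau_{i'}).$$

Adding $x^2-\tau^2$ to each identity proves the lemma. □
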